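\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Zero-SNR Analyticity of the Scalar MMSE Forces Gaussianity:\\
A Proof by the Argument Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real random variable with $\E e^{\beta X^2}<\infty$ for some
$\beta>0$, observed in additive Gaussian noise. Zhang proved that the minimum
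mean-square error is analytic at zero signal-to-noise ratio exactly when $X$
is Gaussian. We give a short proof of this theorem.

We expand the relative entropy of the output in place of the estimation error.
Its Borel transform is the even part of $M\log M$, where $M(z)=\E e^{zX}$, plus
a term that vanishes at the origin on every branch. Continuation around a loop
based at the origin therefore counts zeros of $M$. If the expansion converges,
the Borel transform is entire, so $M$ has no zeros and $X$ is Gaussian. The
same proof gives the exact factorial growth rate of the zero-SNR coefficients.
An appendix weakens the tail condition to $\E e^{|X|^p}<\infty$ for some $p>1$.
\end{abstract}

\section{Introduction}

A real random variable $X$ is observed through the scalar Gaussian channel
\[
  Y_s=\sqrt s\,X+Z,\qquad s\ge0,
\]
where $Z\sim N(0,1)$ is independent of $X$ and $s$ is the signal-to-noise ratio
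(SNR). The minimum mean-square error and the mutual information, in nats, are
\[
  \mmse_X(s)=\E\bigl[(X-\E[X\mid Y_s])^2\bigr],\qquad I_X(s)=I(X;Y_s).
\]
Whenever $\E X^2<\infty$, they are linked by the I--MMSE identity of Guo,
Shamai and Verd\'u \cite{GSV},
\begin{equation}\label{eq:immse}
  I_X(s)=\frac12\int_0^s\mmse_X(u)\dd u .
\end{equation}

Guo, Wu, Shamai and Verd\'u \cite{GWSV} showed that $\mmse_X$ has right
derivatives of every order at $s=0$ when all moments of $X$ are finite, and
that it nevertheless fails to be analytic there for a binary input. The
structure of the derivatives was studied in \cite{Ledoux,MPS}. Zhang \cite{Zhang}
showed that the binary input is typical. Call a function on $[0,\infty)$
\emph{analytic at zero} if it is the sum of a convergent power series on some
interval $[0,\varepsilon)$, and count constants as Gaussian random variables.

\begin{theorem}[Zhang's rigidity theorem]\label{thm:main}
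Suppose that
\begin{equation}\label{eq:tail}
  \E e^{\beta X^2}<\infty\qquad\text{for some }\beta>0.
\end{equation}
Then $\mmse_X$ is analytic at zero if and only if $X$ is Gaussian.
\end{theorem}

Our purpose is to give a short proof of Theorem~\ref{thm:main}. Besides
\eqref{eq:immse}, it uses only textbook complex analysis. It also recovers the
two corollaries drawn in \cite{Zhang}.

\begin{corollary}[Mutual information and rational MMSE]\label{cor:rigidity}
Assume \eqref{eq:tail}. If $I_X$ is analytic at zero, or if $\mmse_X$ is a
rational function on $(0,\infty)$, then $X$ is Gaussian.
\end{corollary}

The proof determines how fast the expansion diverges. Let $M(z)=\E e^{zX}$ be
the moment-generating function (MGF), and let
\[
  R=\inf\{|z|:z\in\C,\ M(z)=0\}\in(0,\infty].
\]

\begin{theorem}[Exact growth rate]\label{thm:rate}
Under \eqref{eq:tail}, the right Taylor series $\sum_{n\ge0}c_ns^n$ of $\mmse_X$
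at zero satisfies
\[
  \limsup_{n\to\infty}\left(\frac{|c_n|}{n!}\right)^{1/n}=\frac{2}{R^2}.
\]
\end{theorem}

The inequality ``$\le$'', and the positivity of the left side for non-Gaussian
$X$, follow from \cite[Propositions 4.2 and 7.3]{Zhang}. Equality is not shown
there, since the singularity found in that paper need not come from a zero of
least modulus. Zhang also asks how far \eqref{eq:tail} can be relaxed.
Theorem~\ref{thm:tails} in the appendix gives a partial answer: it suffices that
$\E e^{|X|^p}<\infty$ for some $p>1$.

\paragraph{Earlier arguments.}
Zhang writes $\E X^2-\mmse_X(s)$ as a Gaussian average of $Q_z^2/Q$, where $Q$
is the backward heat evolution of $M$, and follows the poles of this integrand
into the Borel plane. This takes coefficient asymptotics for simple zeros of
$M$, Hermite splitting and a saddle-point analysis for multiple zeros,
continuation of periods on a double cover, and a case analysis to exclude
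cancellation between opposite zeros \cite[Sections 5--7]{Zhang}. Related methods
have since been applied to a different problem, that of recovering a law from
its MMSE curve. Koide and Badalov use the Borel transform to obtain identities
between weighted residues; for their work we rely on the account in
\cite[Section 1.5]{LB}. Lara Benitez \cite{LB} obtains the vanishing of such
weighted contour integrals from a convergent primitive, without a Borel
transform. These arguments also work with the poles of a meromorphic integrand.

\paragraph{The present argument.}
We keep Zhang's framework: the function $Q$, the expansion by Gaussian moments,
and the idea that a zero of $M$ prevents a Borel transform from being entire.
Two ideas replace the analysis of poles. First, we integrate once in $s$ by
\eqref{eq:immse}, so that the integrand becomes $Q\log Q$. A circuit around a
zero then adds $2\pi i$ times its multiplicity to the logarithm, and these
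contributions cannot cancel. Second, we do not examine the Borel transform near
its singularities. We continue it around them and back to the origin, where
every term but the first vanishes. Paths of this kind are left aside in
\cite[Lemma 7.1]{Zhang}. No result of \cite{Zhang} or \cite{LB} is assumed
below.

Section~\ref{sec:zeros} recalls why a non-Gaussian MGF has a zero, and
Section~\ref{sec:entropy} expands the relative entropy. The main step is
Proposition~\ref{prop:loop} in Section~\ref{sec:borel}.
Section~\ref{sec:completion} deduces the results stated above. Nothing in these
sections depends on the appendix.

\paragraph{Notation.}
We write $d_n=\E Z^{2n}=(2n-1)!!$, with $d_0=1$. The letter $C$ denotes finite
constants that may change from line to line. Condition \eqref{eq:tail} is in
force in Sections~\ref{sec:zeros}--\ref{sec:completion}.

\section{Backward heat flow and zeros of the MGF}\label{sec:zeros}

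Put
\[
  Q(s,z)=\E e^{zX-sX^2/2},\qquad\text{so that}\qquad Q(0,z)=M(z).
\]
For $|s|<\beta$ we have $|zX-sX^2/2|\le\beta X^2+|z|^2/(2\beta)$. By
\eqref{eq:tail} and dominated convergence, $Q$ is holomorphic on
$\{|s|<\beta\}\times\C$, and
\begin{equation}\label{eq:growth}
  |M(z)|\le Ce^{|z|^2/(2\beta)},\qquad z\in\C .
\end{equation}
The next lemma is classical, and is also the starting point of \cite{Zhang}.

\begin{lemma}[Zero-free MGF]\label{lem:zero-free}
If $M$ does not vanish on $\C$, then $X$ is Gaussian.
\end{lemma}

\begin{proof}
By Hadamard's theorem \cite{Boas}, a zero-free entire function of order at most
two is the exponential of a polynomial of degree at most two. Hence
\eqref{eq:growth} and $M(0)=1$ give $M(z)=e^{\mu z+vz^2/2}$. Differentiating at
zero shows that $\mu=\E X$ and $v=\Var X$, so $X\sim N(\mu,v)$.
\end{proof}

\section{Relative entropy and the zero-SNR expansion}\label{sec:entropy}

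Let $\phi$ be the density of $Z$. The density of $Y_s$ is
$p_s(y)=\E\phi(y-\sqrt sX)=\phi(y)Q(s,\sqrt s\,y)$. Writing $h$ for differential
entropy, we have $I_X(s)=h(Y_s)-h(Z)$ and $\E Y_s^2=1+s\E X^2$. The relative
entropy of $Y_s$ with respect to $Z$ is therefore
\begin{equation}\label{eq:D}
  D(s):=\int_\R p_s\log\frac{p_s}{\phi}\dd y=\frac s2\,\E X^2-I_X(s).
\end{equation}
Inserting the formula for $p_s$ and using the symmetry of $Z$, we obtain
\begin{equation}\label{eq:G}
  D(s)=\E\,G(s,\sqrt s\,Z),\qquad
  G(s,z):=\frac12\sum_{\pm}Q(s,\pm z)\log Q(s,\pm z).
\end{equation}
Since $Q(0,0)=1$, the principal logarithm makes $G$ holomorphic near $(0,0)$.
It is even in $z$, so we may write
\begin{equation}\label{eq:coefficients}
  G(s,z)=\sum_{k\ge0}G_k(z)s^k=\sum_{k,q\ge0}g_{k,q}s^kz^{2q},
  \qquad a_n:=\sum_{k+q=n}g_{k,q}d_q .
\end{equation}
Note that $a_0=G(0,0)=0$. The following routine lemma is the analogue for $D$ of
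\cite[Proposition 3.2]{Zhang}.

\begin{lemma}[Expansion at zero]\label{lem:expansion}
For every $N\ge1$, $D(s)=\sum_{n<N}a_ns^n+O(s^N)$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
Let $P_N(s,x)=\sum_{k+q<N}g_{k,q}s^kx^{2q}$, so that
$\E P_N(s,\sqrt sZ)=\sum_{n<N}a_ns^n$. We claim that
\begin{equation}\label{eq:remainder}
  |G(s,x)-P_N(s,x)|\le C(s+x^2)^Ne^{x^2/\beta},
  \qquad 0\le s\le1,\quad x\in\R .
\end{equation}
For small $s+x^2$ this holds because $G$ is a convergent power series in
$(s,x^2)$. When $s+x^2$ is bounded away from zero, it suffices to bound $|G|$
and $|P_N|$ by $Ce^{x^2/\beta}$. This is clear for the polynomial $P_N$. For
$G$ it follows from $0<Q(s,x)\le M(x)$, from \eqref{eq:growth}, and from
$|u\log u|\le1+u^2$ for $u>0$.

Now put $x=\sqrt sZ$ in \eqref{eq:remainder} and take expectations. For
$s\le\min(1,\beta/4)$ the error is at most
$Cs^N\E[(1+Z^2)^Ne^{Z^2/4}]=O(s^N)$.
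\end{proof}

\section{The Borel transform and its continuation around a loop}
\label{sec:borel}

We use the following normalization of the Borel transform of $\sum a_ns^n$:
\[
  B(w)=\sum_{n\ge0}\frac{a_n}{d_n}\,w^{2n}.
\]

\subsection{An integral identity}

Division by $d_n$ undoes the Gaussian average of $G_0$, and each further power
of $s$ becomes an integration. This is a standard rule of Borel calculus
\cite{Balser}. It takes the place of the double-Borel identity in
\cite[Proposition 4.1]{Zhang}.

\begin{lemma}[Borel identity]\label{lem:borel}
For $|w|<R$ the series $B(w)$ converges, and
\begin{equation}\label{eq:borel}
  B(w)=G_0(w)+w\int_0^w\sum_{k\ge0}
  \frac{(w^2-z^2)^k}{2^kk!}\,G_{k+1}(z)\dd z .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\rho$ with $|w|<\rho<R$. For small $\delta>0$, the function $Q$ has no zero
on a bidisc slightly larger than $\{|s|\le\delta,\ |z|\le\rho\}$. Thus $G$
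extends holomorphically to that bidisc, and Cauchy's estimate gives
$|g_{k,q}|\le C\delta^{-k}\rho^{-2q}$. Expand each $G_k$ in \eqref{eq:borel} in
its power series. Because of the factor $1/k!$, the resulting double series
converges absolutely and uniformly on the segment $[0,w]$, so we may integrate
termwise and rearrange. Integrating by parts $k$ times gives
\[
  w\int_0^w\frac{(w^2-z^2)^k}{2^kk!}\,z^{2q}\dd z
  =\frac{w^{2(k+q+1)}}{(2q+1)(2q+3)\cdots(2q+2k+1)}
  =\frac{d_q}{d_{k+q+1}}\,w^{2(k+q+1)} .
\]
Hence the right side of \eqref{eq:borel} equals
$\sum_{k,q\ge0}g_{k,q}d_q\,w^{2(k+q)}/d_{k+q}$, which is $B(w)$.
\end{proof}

\subsection{Returning to the origin}

The integral in \eqref{eq:borel} is multiplied by $w$. It therefore contributes
nothing at the end of a loop that returns to $w=0$.

\begin{proposition}[Every zero bounds the Borel radius]\label{prop:loop}
If $M(z_0)=0$, then the radius of convergence of $B$ is at most $|z_0|$.
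\end{proposition}

\begin{proof}
Suppose that $B$ converges on $|w|<r$ for some $r>|z_0|$.

\emph{Step 1: the loop.}
For $1/2<\lambda<r/(2|z_0|)$, let
\[
  \gamma(t)=\lambda z_0(1-e^{it}).
\]
As $t$ runs over $[0,2\pi]$, this is a positively oriented circle that starts
and ends at $0$, encloses $z_0$, and stays in $|w|<r$. Circles with different
$\lambda$ meet only at $0$. Since $M(z)M(-z)$ has countably many zeros, none of
them at $0$, we can fix $\lambda$ so that the circle avoids them all.

\emph{Step 2: continuation along the loop.}
By compactness, there are $\delta>0$ and an open rectangle $U\subset\C$
containing $[0,2\pi]$ such that $|\gamma(t)|<r$ and $Q(s,\pm\gamma(t))\ne0$ on
$\{|s|<2\delta\}\times U$. This set is convex, so the two functions
$Q(s,\pm\gamma(t))$ have holomorphic logarithms $L_\pm(s,t)$ on it with
$L_\pm(0,0)=0$. Write
\[
  \frac12\sum_\pm Q(s,\pm\gamma(t))\,L_\pm(s,t)=\sum_{k\ge0}\Gamma_k(t)s^k .
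\]
The $\Gamma_k$ are holomorphic on $U$, and Cauchy's estimate gives
$|\Gamma_k|\le C\delta^{-k}$ on each compact subset of $U$. Near $(0,0)$ the
left side is $G(s,\gamma(t))$, so $\Gamma_k=G_k\circ\gamma$ for all $k$ on a
fixed neighborhood of $t=0$. Substituting $w=\gamma(t)$ and $z=\gamma(u)$ in
\eqref{eq:borel}, we find that for small $t$
\begin{equation}\label{eq:loop}
  B(\gamma(t))=\Gamma_0(t)+\gamma(t)\int_0^t\sum_{k\ge0}
  \frac{(\gamma(t)^2-\gamma(u)^2)^k}{2^kk!}\,
  \Gamma_{k+1}(u)\gamma'(u)\dd u .
\end{equation}
The series converges locally uniformly for $(t,u)\in U\times U$. Both sides of
\eqref{eq:loop} are thus holomorphic on $U$, and by the identity theorem they
agree throughout $U$.

\emph{Step 3: the endpoint.}
Take $t=2\pi$ in \eqref{eq:loop}. Since $\gamma(2\pi)=0$ and $Q(0,0)=1$,
\[
  0=B(0)=\Gamma_0(2\pi)=\tfrac12\bigl(L_+(0,2\pi)+L_-(0,2\pi)\bigr).
\]
The function $L_+(0,t)+L_-(0,t)$ is a continuous logarithm of
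$M(\gamma(t))M(-\gamma(t))$ that vanishes at $t=0$. By the argument principle,
its value at $t=2\pi$ is $2\pi i\,m$, where $m$ is the number of zeros of
$M(z)M(-z)$ inside the circle, counted with multiplicity. Hence $m=0$. This is
a contradiction, because the circle encloses $z_0$.
\end{proof}

\section{Completion and consequences}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $X\sim N(\mu,\sigma^2)$ with $\sigma\ge0$, then
$\mmse_X(s)=\sigma^2/(1+\sigma^2s)$, which is analytic at zero.

Now let $\mmse_X$ be analytic at zero. Then so is $I_X$, by \eqref{eq:immse},
and so is $D$, by \eqref{eq:D}. By Lemma~\ref{lem:expansion} the Taylor
coefficients of $D$ are the $a_n$, and hence $|a_n|\le C^{n+1}$. Since
$d_n\ge n!$, the function $B$ is entire. Proposition~\ref{prop:loop} shows that
$M$ has no zero, and Lemma~\ref{lem:zero-free} shows that $X$ is Gaussian.
\end{proof}

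\begin{proof}[Proof of Corollary~\ref{cor:rigidity}]
The preceding argument needs only the analyticity of $I_X$ at zero. A rational
function equal to $\mmse_X$ on $(0,\infty)$ has no pole at zero, because
$0\le\mmse_X\le\Var X$. So $I_X$ is analytic at zero in that case too, by
\eqref{eq:immse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:borel} and Proposition~\ref{prop:loop}, the radius of
convergence of $B$ is exactly $R$. As $(d_n/n!)^{1/n}\to2$, this says that
$\limsup_n(|a_n|/n!)^{1/n}=2/R^2$. The right Taylor expansion of $\mmse_X$
exists by the result of \cite{GWSV} recalled in the introduction. Integrating it
and comparing with Lemma~\ref{lem:expansion}, through \eqref{eq:immse} and
\eqref{eq:D}, gives $c_n=-2(n+1)a_{n+1}$ for $n\ge1$. Neither the shift of index
nor the polynomial factor changes the upper limit.
\end{proof}

\begin{example}[Sums of signs]
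If $X$ is a sum of $j\ge1$ independent symmetric signs, then $M(z)=\cosh^jz$ and
$R=\pi/2$. The growth rate is $8/\pi^2$, whatever the multiplicity $j$ of the
zeros. For $j=1,2$ this agrees with the examples computed in \cite{Zhang}.
\end{example}

The method detects non-Gaussianity only through zeros of $M$. It does not decide
analyticity for a Poisson input, whose MGF is entire and zero-free, or for
inputs whose MGF is not entire.

\appendix

\section{A weaker tail condition}\label{app:tails}

Without \eqref{eq:tail}, the function $Q$ need not be holomorphic at $s=0$.
However, Section~\ref{sec:borel} uses only its Taylor coefficients in $s$, and
the factor $1/k!$ in \eqref{eq:borel} leaves room for them to grow.

\begin{theorem}[Beyond sub-Gaussian inputs]\label{thm:tails}
The conclusion of Theorem~\ref{thm:rate} holds whenever $\E e^{c|X|}<\infty$ for
all $c>0$. The conclusion of Theorem~\ref{thm:main} holds whenever
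$\E e^{|X|^p}<\infty$ for some $p>1$.
\end{theorem}

\begin{proof}
Assume that $\E e^{c|X|}<\infty$ for all $c>0$. Then $Q$ is smooth on
$[0,\infty)\times\C$ and entire in $z$, and its right Taylor coefficients at
$s=0$ are
\[
  Q_k(z)=\frac{(-1)^k}{2^kk!}\,M^{(2k)}(z).
\]
We repeat Sections~\ref{sec:entropy} and~\ref{sec:borel} with $s$ real and
nonnegative, reading all series in $s$ as formal Taylor series. In particular,
the logarithms $L_\pm$ are now taken on the convex set $[0,2\delta)\times U$.
Two estimates need new proofs.

\emph{Step 1: the expansion of $D$.}
For $0\le s\le1$ and $|x|\le1$, the bound \eqref{eq:remainder} follows from
Taylor's formula of order $2N$ for the smooth function $G$, which is even in
$x$. It remains to show that the range $|y|>s^{-1/2}$ contributes $O(s^N)$ to
$\int\phi(y)P_N(s,\sqrt sy)\dd y$ and to the integral in \eqref{eq:D}. The first
is a Gaussian tail estimate. For the second, $Q(s,\sqrt sy)\le e^{y^2/2}$ and
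$u\log u\ge-1$ give $|p_s\log(p_s/\phi)|\le\phi+y^2p_s$. The integral of this
bound over $|y|>s^{-1/2}$ is at most $s^N(\E Z^{2N}+\E Y_s^{2N+2})=O(s^N)$. So
Lemma~\ref{lem:expansion} holds.

\emph{Step 2: convergence in \eqref{eq:borel} and \eqref{eq:loop}.}
Fix $\Lambda>0$ and a compact set $K$ on which $M\ne0$. For a formal series
$f=\sum_kf_k(z)s^k$, put
\[
  \|f\|=\sum_{k\ge0}\frac{\Lambda^k}{k!}\sup_K|f_k| .
\]
This norm is submultiplicative. Cauchy's estimate on circles of radius $\rho$
gives $\sup_K|Q_k|\le C_\rho\,k!\,(2/\rho^2)^k$ for every $\rho>0$, so
$\|Q\|<\infty$. The series $f=Q/M-1$ has finite norm and no constant term. Since
$(k_1+\dots+k_j)!\ge j!\,k_1!\cdots k_j!$ when all $k_i\ge1$, we have
$\|f^j\|\le\|f\|^j/j!$, and therefore $\|\log(1+f)\|\le e^{\|f\|}$.

Every branch of $Q\log Q$ has Taylor series $Q\log M+Q\log(1+f)$, with the
corresponding branch of $\log M$. Consequently $G_k$ and $\Gamma_k$ are
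holomorphic, and for every $\Lambda>0$ they are $O(k!\,\Lambda^{-k})$, locally
uniformly on $\{|z|<R\}$ and on $U$ respectively. In particular,
$|g_{k,q}|\le Ck!\,\Lambda^{-k}\rho^{-2q}$ for $\rho<R$. With $\Lambda$ large,
these bounds give the absolute and locally uniform convergence used in
Lemma~\ref{lem:borel} and Proposition~\ref{prop:loop}. The rest of those two
proofs is unchanged, as is the proof of Theorem~\ref{thm:rate}. This gives the
first assertion.

\emph{Step 3: Gaussianity.}
Let $\E e^{|X|^p}<\infty$ with $p>1$. The inequality
$|zX|\le|X|^p+|z|^{p/(p-1)}$ shows that the first assertion applies and that $M$
has finite order. If $\mmse_X$ is analytic at zero, then $R=\infty$ by the first
assertion, and Hadamard's theorem gives $M=e^P$ for a polynomial $P$.
Marcinkiewicz's theorem \cite{Marcinkiewicz} states that a characteristic
function which is the exponential of a polynomial is that of a possibly
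degenerate Gaussian law. Applied to $t\mapsto M(it)$, it shows that $X$ is
Gaussian. The converse was noted in Section~\ref{sec:completion}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u,
Mutual information and minimum mean-square error in Gaussian channels,
\emph{IEEE Trans. Inform. Theory} 51 (2005), 1261--1282.

\bibitem{GWSV}
D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u,
Estimation in Gaussian noise: Properties of the minimum mean-square error,
\emph{IEEE Trans. Inform. Theory} 57 (2011), 2371--2385.

\bibitem{Ledoux}
M.~Ledoux,
Heat flow derivatives and minimum mean-square error in Gaussian noise,
\emph{IEEE Trans. Inform. Theory} 62 (2016), 3401--3409.

\bibitem{MPS}
P.~Mansanarez, G.~Poly, and Y.~Swan,
Derivatives of entropy and the MMSE conjecture,
\emph{IEEE Trans. Inform. Theory} 70 (2024), 7647--7663.

\bibitem{Zhang}
Y.~Zhang,
Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity,
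arXiv:2609.15048, 2026.

\bibitem{LB}
J.~A.~Lara Benitez,
A counterexample to the MMSE conjecture,
arXiv:2612.27963, 2026.

\bibitem{Boas}
R.~P.~Boas,
\emph{Entire Functions}, Academic Press, New York, 1954.

\bibitem{Balser}
W.~Balser,
\emph{From Divergent Power Series to Analytic Functions},
Lecture Notes in Mathematics 1582, Springer, Berlin, 1994.

\bibitem{Marcinkiewicz}
J.~Marcinkiewicz,
Sur une propri\'et\'e de la loi de Gauss,
\emph{Math. Z.} 44 (1939), 612--618.

\end{thebibliography}

\end{document}
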